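\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\smallskip}
\newcommand{\stmt}[1]{\medskip{\bf #1}}
\newcommand{\pf}{\par\smallskip{\sl Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Robust Limits of Horn Logic Programs:\\[2pt]
An Exact Condition and Its Decision Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{center}
\begin{minipage}{11cm}
{\footnotesize {\bf Abstract}: Let $\{\Pi_n\}$ be a sequence of Horn logic programs with set-theoretic limit $\Pi$, over a countable base with an infinite Herbrand universe. Ma, Sui and Xu proved that the least Herbrand models of the $\Pi_n$ converge to that of $\Pi$ if there are finitely many predicates and every term in the body of a clause occurs in its head. We give a necessary and sufficient condition for the convergence to be robust, that is, to survive the addition of finite sets of ground facts tending to the empty set. If, for each ground atom, the clauses outside $\Pi$ whose heads match it eventually disappear, the condition concerns $\Pi$ alone: every false atom must lie in a finite unfounded set. A finite program with this property has a recursive least model. We then ask whether the least model of a given finite program commutes with all limits of added facts. Over a base with infinitely many symbols of each kind, this problem is EXPTIME-complete if every atom has at most one variable, and $\Pi^0_2$-complete with two variables per clause. In the first case a positive answer comes with an explicit rate of convergence. Finally, over a finite base the condition on $\Pi$ is equivalent to total stability of its least model, and is strictly stronger than Lyapunov stability.}
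\end{minipage}
\end{center}

\sect{1. Introduction}

A knowledge base that is maintained for a long time passes through many versions. Facts arrive, rules are tried out, and some of both are withdrawn again. There need not be a last version, so the object of interest is often the body of knowledge on which the versions settle. Queries, however, can only be put to the versions themselves. One would like to know when their answers settle on the right values.

Li [11] made this precise by introducing limits of sequences of first order theories. For Horn logic programs the meaning of a program $\Pi$ is its least Herbrand model $M(\Pi)$ [22], and the problem becomes: {\sl for which convergent sequences $\{\Pi_n\}$ do we have}
\[
M(\lim_{n\to\infty}\Pi_n)=\lim_{n\to\infty}M(\Pi_n)\,? \tag{$*$}
\]
Ma, Sui and Xu [13] showed that $(*)$ can fail. Their main theorem states that it holds if there are finitely many predicate symbols and almost all $\Pi_n$ satisfy the {\it subterm condition}, used earlier by Nienhuys-Cheng [17]: each term in the body of a clause occurs in its head. They also showed that this condition makes the least model of a finite program recursive and makes fixed points Lyapunov stable. They asked for more general conditions, and suggested that stability might account for $(*)$. Sufficient conditions were later given for programs with infinitary terms [12] and for term rewriting systems [14]. Among the later classes of programs, the finitely recursive ones [2, 4] are the natural extension of the subterm condition. Corollary 4.3 proves $(*)$ for sequences whose union is finitely recursive, and Example 3.2 shows that this is still too narrow.

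In this paper we find an exact condition and determine when it can be checked. A single sequence may satisfy $(*)$ for no structural reason, as a constant sequence does. But the subterm condition puts no restriction on facts, so it yields more: $(*)$ survives the addition of finite sets of ground facts that tend to $\emptyset$. We call such a sequence {\it robust}. The base is always countable with an infinite Herbrand universe, and the results are as follows.

\begin{enumerate}
\item Theorem 4.2 characterizes the robust sequences, with no restriction on the clauses or on the number of predicates. Call a sequence {\it tame} if, for each ground atom, the clauses outside the limit whose heads match it eventually disappear. The sequences of [13, Theorem 4.3] are tame. We show that $(*)$ holds for all tame sequences with limit $\Pi$ if and only if every atom outside $M(\Pi)$ lies in a finite unfounded set.
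\item For a finite $\Pi$ this property alone makes $M(\Pi)$ recursive (Theorem 4.7). So the decidability theorem of [13] needs no syntactic hypothesis.
\item Call $R$ {\it continuous} if $(*)$ holds for $R\cup F_n$ whenever the sets $F_n$ of ground facts converge. Let the base have infinitely many symbols of each kind. For finite programs with at most one variable in each atom, continuity is EXPTIME-complete. If such a program is continuous, then the atoms of depth $h$ in its least model are determined by the facts of depth at most $h+K$, for an explicit constant $K$ (Theorem 5.6). With two variables per clause, continuity is $\Pi^0_2$-complete (Theorem 5.8).
\item Over a finite base, the condition on $\Pi$ in item 1 is equivalent to total stability of $M(\Pi)$ (Theorem 6.2). Lyapunov stability does not imply it (Example 6.3).
\end{enumerate}

Item 1 is a short compactness argument, and most of the work lies in item 3. Several ideas come from elsewhere. Unfounded sets are due to Van Gelder, Ross and Schlipf [23]. Marek and Remmel [15] characterized a continuity property of the Gelfond--Lifschitz operator of a fixed program by finiteness of supports, and index sets of such properties are classified in [5]. That robustness implies decidability is known for hybrid systems and perturbed Turing machines [1, 9], and the search for either a proof or a finite counterexample goes back to McKinsey [16]. Section 5 uses the factorization of one-variable terms from [20, 21] and annotated trees in the manner of Vardi [24]. Related bounded-depth questions for the modal $\mu$-calculus are decided in [8, 18].

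Section 2 fixes the definitions and Section 3 gives three examples. Section 4 proves the exact condition and its consequences. Section 5 treats the decision problem, and Section 6 treats stability.

We write $\Pi,P,R$ for programs, $\pi$ for a clause, $A,B$ for ground atoms, and $t,u$ for ground terms. The letters $D,E,F,I,J,N,S$ stand for sets of ground atoms.

\sect{2. The basic definitions}

Let $L$ be a countable base (language) with infinitely many ground terms, and let $HB$ be its set of ground atoms. In statements about algorithms, $L$ is recursive. A {\it clause} has one atom as its head and a finite set of atoms as its body. Clauses that differ by a renaming of variables are identified; otherwise $\Pi_n=\{p(x_n)\}$ would already violate $(*)$. A {\it program} is a finite or infinite set of clauses, and a ground atom is identified with the corresponding fact. All models are Herbrand models. The {\it depth} $|\cdot|$ of a term or atom is the number of nodes on a longest branch of its tree.

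For $I\subseteq HB$, let $f_\Pi(I)$ be the set of heads of the ground instances of clauses of $\Pi$ with bodies contained in $I$. Then $M(\Pi)=\bigcup_n f^n_\Pi(\emptyset)$ [22]. In particular, each atom of $M(\Pi)$ belongs to $M(P)$ for some finite $P\subseteq\Pi$.

For a sequence of sets, $\liminf$ consists of the elements of almost all (all but finitely many) of them, and $\limsup$ of the elements of infinitely many. When the two agree, their value is the {\it limit}.

\stmt{Definition 2.1.} A {\it perturbation} is a sequence $\{F_n\}$ of finite subsets of $HB$ with limit $\emptyset$. Let $\lim\Pi_n=\Pi$. The sequence $\{\Pi_n\}$ is {\it robust} if $\lim M(\Pi_n\cup F_n)=M(\Pi)$ for every perturbation. It is {\it tame} if for each $A\in HB$ and almost all $n$, no clause of $\Pi_n\setminus\Pi$ has a ground instance with head $A$.

\medskip
Note that $\lim(\Pi_n\cup F_n)=\Pi$. Hence, if a class of programs is closed under adding finitely many ground facts, then all its convergent sequences satisfy $(*)$ exactly when all of them are robust.

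\stmt{Definition 2.2.} A program $R$ is {\it continuous} if $\lim M(R\cup F_n)=M(R\cup F)$ whenever $F_n\subseteq HB$ and $\lim F_n=F$.

\stmt{Definition 2.3.} A set $N\subseteq HB$ is {\it unfounded} for $\Pi$ if every ground instance of a clause of $\Pi$ with head in $N$ has a body atom in $N$. Let $M^*(\Pi)$ be the set of ground atoms that lie in no {\it finite} unfounded set of $\Pi$.

\medskip
These are the unfounded sets of [23] with respect to the empty interpretation. They are the complements of the models, and they are closed under unions. For every $E\subseteq HB$,
\[
A\notin M(\Pi\cup E)\iff\mbox{some unfounded set of $\Pi$ contains $A$ and misses $E$}. \tag{2.1}
\]
Fix finite sets $D_1\subseteq D_2\subseteq\cdots$ with union $HB$. By (2.1),
\[
M(\Pi)\subseteq M^*(\Pi)=\bigcap_k M\big(\Pi\cup(HB\setminus D_k)\big). \tag{2.2}
\]

\stmt{Definition 2.4.} ([2, 4]) An atom $A$ {\it depends on} $B$ in $\Pi$ if $B$ is reached from $A$ in zero or more steps, each leading from the head of a ground instance to one of its body atoms. The program is {\it finitely recursive} if each ground atom depends on only finitely many atoms.

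\medskip
If $D$ is the set of atoms on which $A$ depends and $J$ is a model, then $D\setminus J$ is unfounded.

\sect{3. The limits in three examples}

The first example is the counterexample of [13], seen through Definition 2.3.

\stmt{Example 3.1.} Let $R=\{p(x)\leftarrow p(f(x))\}$, so that $M(R)=\emptyset$. An unfounded set containing $p(a)$ contains every $p(f^n(a))$, so $p(a)\in M^*(R)$. Correspondingly, the perturbation $F_n=\{p(f^n(a))\}$ keeps $p(a)$ in $M(R\cup F_n)$ for all $n$.

\medskip
Recursion through ever larger terms is not always harmful.

\stmt{Example 3.2.} Let $R$ consist of the clauses
\[
p(x)\leftarrow q(x),p(f(x)),\qquad p(x)\leftarrow q(x),q(f(x)).
\]
If $p(f(t))\in M(R\cup F)$, then $F$ contains $p(f(t))$ or $q(f(t))$. So $p(t)\in M(R\cup F)$ if and only if $F$ includes one of
\[
\{p(t)\},\qquad \{q(t),p(f(t))\},\qquad \{q(t),q(f(t))\}.
\]
Thus $R$ is continuous. Now let $R'$ be any program with the same models as $R$. Adding $p(f(t))$ to $R'\cup\{q(t)\}$ changes $p(t)$ from false to true. Hence $p(t)$ depends on $p(f(t))$ in $R'$, for every $t$. So $R$ is not even equivalent to a finitely recursive program.

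\medskip
Without tameness, the limit alone cannot guarantee $(*)$.

\stmt{Example 3.3.} Let $\Pi_n$ consist of the rule $q(a)\leftarrow p(f^n(a))$ and the fact $p(f^n(a))$. The limit is the empty program, but $\lim M(\Pi_n)=\{q(a)\}$.

\sect{4. The main theorems}

One half of $(*)$ is always true.

\stmt{Lemma 4.1.} ([13]) If $\lim\Pi_n=\Pi$, then $M(\Pi)\subseteq\liminf M(\Pi_n)$.

\pf An atom of $M(\Pi)$ follows from a finite subset of $\Pi$, and almost all $\Pi_n$ include that subset. \eop

\stmt{Theorem 4.2.} Let $\lim\Pi_n=\Pi$.
\begin{enumerate}
\item[(1)] The sequence is robust if and only if for every $A\notin M(\Pi)$ there is a finite $D\subseteq HB$ such that almost every $\Pi_n$ has an unfounded set $N_n$ with $A\in N_n\subseteq D$.
\item[(2)] Some perturbation satisfies $M^*(\Pi)\subseteq\liminf M(\Pi_n\cup F_n)$. If the sequence is tame, every perturbation satisfies $\limsup M(\Pi_n\cup F_n)\subseteq M^*(\Pi)$.
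\item[(3)] If the sequence is tame, it is robust if and only if $M(\Pi)=M^*(\Pi)$.
\end{enumerate}
Consequently, $(*)$ holds for all tame sequences with limit $\Pi$ if and only if $M(\Pi)=M^*(\Pi)$. The same is true if only sequences of finite programs are admitted.

\pf (1) Assume the condition. Take a perturbation, an atom $A\notin M(\Pi)$, and the corresponding set $D$. For almost all $n$ we have $F_n\cap D=\emptyset$, and so $A\notin M(\Pi_n\cup F_n)$ by (2.1). Together with Lemma 4.1 this gives robustness.

Suppose that the condition fails at $A\notin M(\Pi)$. By (2.1), for each $k$ there are infinitely many $n$ with $A\in M(\Pi_n\cup(HB\setminus D_k))$. Choose $n_1<n_2<\cdots$ and finite sets $F_{n_k}\subseteq HB\setminus D_k$ with $A\in M(\Pi_{n_k}\cup F_{n_k})$. Let all other $F_n$ be empty. This is a perturbation, and $A\in\limsup M(\Pi_n\cup F_n)$.

(2) By (2.2), for each $k$ there are finite sets $P_k\subseteq\Pi$ and $E_k\subseteq HB\setminus D_k$ with
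\[
M^*(\Pi)\cap D_k\subseteq M(P_k\cup E_k).
\]
Choose $n_1<n_2<\cdots$ so that $P_k\subseteq\Pi_n$ for all $n\ge n_k$. Put $F_n=E_k$ for $n_k\le n<n_{k+1}$, and $F_n=\emptyset$ for $n<n_1$. This perturbation has the first property.

Now let the sequence be tame, take any perturbation, and let $N$ be a finite unfounded set of $\Pi$. For almost all $n$, every clause of $\Pi_n\cup F_n$ having an instance with head in $N$ belongs to $\Pi$. For these $n$ the set $N$ is unfounded for $\Pi_n\cup F_n$, so it misses $M(\Pi_n\cup F_n)$.

(3) This follows from (2) and Lemma 4.1.

For the last assertion, sufficiency follows from (3). If $M(\Pi)\ne M^*(\Pi)$, apply (2) to an increasing sequence of finite programs $\Pi_n$ with union $\Pi$. Then $\{\Pi_n\cup F_n\}$ is a tame sequence of finite programs that has limit $\Pi$ and violates $(*)$. \eop

\stmt{Corollary 4.3.} If $\lim\Pi_n=\Pi$ and $P=\bigcup_{n\ge n_0}\Pi_n$ is finitely recursive for some $n_0$, then the sequence is tame and robust. In particular, finitely recursive programs are continuous.

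\pf Fix $A$, and let $D$ be the finite set of atoms on which it depends in $P$. Consider a clause of $P$ having an instance with head $A$. Every variable of its body occurs in its head, since otherwise $D$ would be infinite. Up to renaming, its head is one of the finitely many generalizations of $A$. Each body atom generalizes a member of $D$ and uses only variables of the head. So there are finitely many such clauses. Those outside $\Pi$ are absent from almost all $\Pi_n$, which proves tameness.

The program $\Pi\subseteq P$ is finitely recursive too. Hence $M(\Pi)=M^*(\Pi)$ by the remark after Definition 2.4, and Theorem 4.2 applies. For the last statement, note that facts create no dependencies. \eop

Under the subterm condition, $A$ depends only on atoms whose arguments occur in $A$. If there are finitely many predicates, there are finitely many such atoms. So the main theorem of [13] is a special case of Corollary 4.3.

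\stmt{Theorem 4.4.} A program $R$ is continuous if and only if, for every model $J$ of $R$ and every $A\notin J$, some finite unfounded set of $R$ contains $A$ and misses $J$. In that case $(*)$ holds for every tame sequence whose limit has the form $R\cup F$ with $F\subseteq HB$.

\pf The unfounded sets of $R\cup F$ are the unfounded sets of $R$ that miss $F$. If $R$ is continuous, the constant sequence $R\cup J$ is robust. So $M^*(R\cup J)=M(R\cup J)=J$, which is the stated condition. Conversely, the condition for $J=M(R\cup F)$ gives $M^*(R\cup F)=M(R\cup F)$. By Theorem 4.2, $(*)$ holds for all tame sequences with limit $R\cup F$. If $\lim F_n=F$, then $\{R\cup F_n\}$ is such a sequence. \eop

A variable of a clause is {\it local} if it does not occur in the head. Let $\pi^-$ be the clause $\pi$ with all body atoms containing a local variable deleted, and let $\Pi^-=\{\pi^-:\pi\in\Pi\}$. Local variables make no difference to finite unfounded sets.

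\stmt{Lemma 4.5.} The programs $\Pi$ and $\Pi^-$ have the same finite unfounded sets.

\pf An unfounded set of $\Pi^-$ is clearly unfounded for $\Pi$. Let $N$ be finite and unfounded for $\Pi$, and take a ground instance of some $\pi^-$ with head in $N$. There is a ground term $t$ occurring in no atom of $N$. Extend the instance to $\pi$ by substituting $t$ for every local variable. Some body atom then lies in $N$. It does not contain $t$, so it belongs to the instance of $\pi^-$. \eop

\stmt{Corollary 4.6.} If $R$ is continuous, then $R$ and $R^-$ have the same models. A finite program without constant and function symbols is continuous if and only if it has the same models as a finite program satisfying the subterm condition.

\pf Every model of $R^-$ is a model of $R$. By Theorem 4.4, the complement of a model of a continuous $R$ is a union of finite unfounded sets. It is therefore unfounded for $R^-$ by Lemma 4.5. If $R$ has no constant or function symbols, then $R^-$ satisfies the subterm condition. The remaining implication follows from Corollary 4.3, because continuity depends only on the set of models. \eop

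\stmt{Theorem 4.7.} (1) If $\Pi$ is finite and $M(\Pi)=M^*(\Pi)$, then $M(\Pi)$ is recursive, uniformly in $\Pi$.

(2) From a finite continuous $R$ and a ground atom $A$ one can compute a finite set $D$ such that, for all $F\subseteq HB$, the set $F\cap D$ determines whether $A\in M(R\cup F)$.

\pf It is decidable whether a finite set $N$ is unfounded for a finite program $\Pi$. Indeed, by Lemma 4.5 we may use $\Pi^-$, whose instances with head in $N$ are finitely many and are found by matching.

(1) Search in parallel for a proof of $A$ and for a finite unfounded set containing $A$. Exactly one of the searches succeeds.

(2) Enumerate certificates of two kinds. The first is a finite set $E$ with a proof of $A$ from $R\cup E$; it covers all $F\supseteq E$. The second is a finite unfounded set $N$ of $R$ containing $A$; it covers all $F$ that miss $N$. Each certificate covers an open subset of the product space $2^{HB}$ and settles whether $A\in M(R\cup F)$ on it. By Theorem 4.4 every $F$ is covered, so by compactness finitely many certificates cover the space. Whether a given finite family does so is a propositional question. Stop when such a family has appeared, and let $D$ be the union of its sets $E$ and $N$. \eop

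\sect{5. The decision problem for continuity}

In this section $L$ has infinitely many constants, and infinitely many function and predicate symbols of each arity. A {\it one-variable program} is a finite program in which each atom contains at most one variable. The variable may occur several times, and different atoms of a clause may have different variables. Examples 3.1 and 3.2 are of this kind, and so is every finite program whose symbols have arity at most one.

Fix a one-variable program $R$ with $r$ occurrences of symbols. We shall arrange the ground instances along a regular tree, and search that tree for a violation of the condition in Theorem 4.4.

Let $G$ be the set of ground terms occurring in $R$, including subterms, and let $Z$ be the set of ground atoms occurring in $R$. A {\it context} is a term or atom that contains $x$, contains no other variable, and has all its ground subterms in $G$. We write $C[t]$ and $C\beta$ for the results of substituting a ground term $t$ and a term context $\beta$ for $x$. A context is {\it irreducible} if it is not $x$ and is not of the form $C\beta$ with $C\ne x$ and $\beta\ne x$. The next lemma is a form of the unique factorization in [20, 21].

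\stmt{Lemma 5.1.} Let $C[u]=C'[u']$, where $C,C'$ are contexts and $u,u'\notin G$. If $u=u'$, then $C=C'$. If $C$ and $C'$ are irreducible, then $C=C'$ and $u=u'$.

\pf A position of $C[u]$ either is comparable with a position of $x$ in $C$ or carries a term of $G$. By size, the occurrences of $u$ in $C[u]$ are therefore exactly the positions of $x$. This proves the first claim.

For the second, take a position $\omega$ of $x$ in $C$. Since $u\notin G$, it is comparable with a position $\omega'$ of $x$ in $C'$. By symmetry assume that $\omega$ is a prefix of $\omega'$, and let $\beta$ be the subterm of $C'$ at $\omega$. Then $u=\beta[u']$, so $C'=C\beta$ by the first claim. Irreducibility gives $\beta=x$. \eop

Rename the variable of each non-ground atom of $R$ to $x$, and factor the atom into irreducible contexts as $\alpha\gamma_1\cdots\gamma_m$, where $\alpha$ is an atom. This is done by trying subterms as right factors. Let $\Gamma$ be the set of all the factors $\gamma_i$, and let $\mathcal C$ be the set of all the prefixes $\alpha\gamma_1\cdots\gamma_j$ with $0\le j\le m$. The sets $\Gamma$ and $\mathcal C\cup Z$ have at most $r$ members, each of size at most $r$.

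Let $X$ consist of $G$ and all terms occurring in the atoms $C[u]$ with $C\in\mathcal C$ and $u\in G$. This set is closed under subterms. It has polynomially many members, each of depth at most $2r$.

We define a tree. Its nodes are a root $o$ and the ground terms outside $X$. If $t=\gamma[u]$ with $\gamma\in\Gamma$ and $u\notin X$, the parent of $t$ is $u$; this is unambiguous by Lemma 5.1. Otherwise the parent of $t$ is $o$. Thus a node $t\ne o$ has the distinct children $\gamma[t]$, $\gamma\in\Gamma$. A child of $o$ is {\it attached} if it is $\gamma[u]$ for some $\gamma\in\Gamma$ and $u\in X\setminus G$, and {\it free} otherwise. There are polynomially many attached children, and every constant not occurring in $R$ is a free child. Each node receives a {\it bag} of atoms:
\[
W_t=Z\cup\{C[t]:C\in\mathcal C\},\qquad
W_o=Z\cup\{C[u]:C\in\mathcal C,\ u\in X\}.
\]

\stmt{Lemma 5.2.} (1) For a node $t\ne o$, substitution of $t$ is a bijection from $\mathcal C\cup Z$ to $W_t$. For $C,C'\in\mathcal C$ and $\gamma\in\Gamma$, we have $C[t]=C'[\gamma[t]]$ if and only if $C=C'\gamma$.

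(2) For $A\notin Z$, the nodes whose bags contain $A$ form a finite, possibly empty, path leading away from the root.

(3) If $t$ is a free child, then $W_t\cap W_o=Z$.

\pf Since $t\notin G$, no atom $C[t]$ is in $Z$. The rest of (1) follows from Lemma 5.1.

For (2), we may assume that $A$ is in the bag of a node other than $o$. Then $A$ contains a term outside $X$, so it is not $C[u]$ for any $C\in\mathcal C$ and $u\in G$. Choose a representation $A=(\alpha\gamma_1\cdots\gamma_m)[u_m]$ by a member of $\mathcal C$ with $m$ maximal, and put $u_{i-1}=\gamma_i[u_i]$. By repeated use of Lemma 5.1, every representation of $A$ by a member of $\mathcal C$ is $(\alpha\gamma_1\cdots\gamma_j)[u_j]$ for some $j\le m$. Each such $j$ occurs, because $\mathcal C$ is closed under prefixes.

The terms $u_j$ outside $X$ form an initial segment $u_0,\ldots,u_l$, in which each is a child of the next. Moreover, $A\in W_o$ exactly when $l<m$, and in that case $u_l$ is an attached child of $o$. This proves (2) and (3). \eop

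A {\it test} $T$ is obtained by choosing, for each $\pi\in R$, either the clause $\pi^-$, or a local variable $y$ of $\pi$ and the goal $\leftarrow B_1,\ldots,B_s$ formed from the body atoms containing $y$. An interpretation satisfies a goal if it includes the body of no ground instance of it. The clause $\pi$ is the disjunction of these alternatives, and they have disjoint sets of variables. Hence
\[
J\mbox{ is a model of }R\iff J\mbox{ satisfies some test}. \tag{5.1}
\]
There are at most $2^r$ tests.

Write the members of $R^-$ and of the tests with the variable $x$. The instance given by $x=t$ is {\it located} at $t$ if $t\notin X$, and at $o$ if $t\in X$. Ground clauses are located at $o$. All atoms of an instance located at $v$ belong to $W_v$. An instance of $R^-$ located at $t\ne o$ has $t$ in its head, so this head is not in $Z$.

\stmt{Definition 5.3.} Fix a test $T$. A {\it label} of a node $v$ consists of three subsets $J_v,S_v,O_v$ of $W_v$ and a linear order $<_v$ on $W_v$. An atom $A$ is {\it supported at} $v$ if it is the head of an instance of $R^-$ located at $v$ whose body atoms all lie in $S_v$ and precede $A$ in $<_v$. A labelling is {\it correct at} $v$ if the following hold.
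\begin{enumerate}
\item[(C1)] $J_v$ satisfies the instances of $T$ located at $v$.
\item[(C2)] For each child $w$ of $v$, the components $J$, $S$, $<$ of the two labels agree on $W_v\cap W_w$, and $(S_w\setminus J_w)\setminus W_v\subseteq O_w$. If $v=o$, then also $S_o\setminus J_o\subseteq O_o$.
\item[(C3)] For each $A\in O_v$, either $A$ is supported at $v$, or $A\notin Z$ and $A\in O_w$ for some child $w$ of $v$.
\end{enumerate}
A {\it solution} is a labelling that is correct at all nodes and has $S_v\not\subseteq J_v$ for some $v$.

\medskip
Informally, $J$ is a model, $S$ consists of atoms that have possibly infinite but non-circular derivations from $J$, and $O_v$ lists the atoms whose support is still owed.

\stmt{Lemma 5.4.} If some test has a solution, then $R$ is not continuous.

\pf Put $J=\bigcup J_v$ and $S=\bigcup S_v$. The nodes whose bags contain a given atom are connected, by Lemma 5.2(2) and since $Z$ is in every bag. So (C2) gives $J\cap W_v=J_v$ and $S\cap W_v=S_v$. By (C1) and (5.1), $J$ is a model of $R$.

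List the nodes in a sequence in which each comes after its parent. Each new bag meets the union of the earlier ones only inside the bag of its parent. Two linear orders that agree on the intersection of their domains have a common linear extension. By induction, all the orders $<_v$ extend to one linear order $<$ on $\bigcup W_v$.

Let $B\in S\setminus J$. By (C2), $B\in O_v$ for the node $v$ nearest to the root whose bag contains $B$. By (C3) and Lemma 5.2(2), $B$ can be passed on to a child only finitely often. So $B$ is the head of an instance of $R^-$ whose body atoms are in $S$ and precede $B$.

Now take $A\in S\setminus J$, and suppose that a finite unfounded set $N$ of $R$ contains $A$ and misses $J$. Let $B$ be the least element of $N\cap S$. The instance supporting $B$ has no body atom in $N$, contrary to Lemma 4.5. By Theorem 4.4, $R$ is not continuous. \eop

We now describe the algorithm. By Lemma 5.2(1), the labels of the nodes other than $o$ may be regarded as members of one set $Q$ of labels on $\mathcal C\cup Z$. It has at most $\kappa=8^r\,r!$ elements. Given $T$, say that a tuple $(q_\gamma)_{\gamma\in\Gamma}$ {\it fits} $q$ if labelling a node $t\ne o$ by $q$ and its children $\gamma[t]$ by $q_\gamma$ is correct at $t$. By Lemma 5.2(1) this does not depend on $t$. Put
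\[
Q_0=Q,\qquad Q_{i+1}=\{q\in Q:\mbox{some tuple from $Q_i$ fits $q$}\}.
\]
These sets decrease, so $Q_{\kappa+1}=Q_\kappa$. Let $Q^+$ be the least subset of $Q_\kappa$ that contains
\begin{itemize}
\item every label in $Q_\kappa$ with $S\not\subseteq J$, and
\item every label fitted by a tuple from $Q_\kappa$ that has a member in $Q^+$.
\end{itemize}
The algorithm {\it reports failure} if, for some test, one can label the root and its children so that:
\begin{itemize}
\item the labelling is correct at $o$;
\item all children have labels in $Q_\kappa$, and all free children have the same label;
\item $S_o\not\subseteq J_o$, or some child has a label in $Q^+$.
\end{itemize}
By Lemma 5.2(3), it suffices to inspect one free child. Since $W_o$, $\Gamma$ and the set of attached children have polynomial size, exhaustive search takes time $2^{r^{O(1)}}$.

If failure is reported, there is a solution. Indeed, unless $S_o\not\subseteq J_o$, follow the inductive definition of $Q^+$ along a finite path to a label with $S\not\subseteq J$. Then complete the labelling level by level, using $Q_{\kappa+1}=Q_\kappa$. The next lemma gives the converse together with a bound. Put
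\[
K=(\kappa+4)\,r.
\]

\stmt{Lemma 5.5.} Suppose that failure is not reported. Let $J$ be a model of $R$ and $A\notin J$. Then some finite unfounded set of $R$ contains $A$, misses $J$, and has only atoms of depth at most $|A|+K$.

\pf Put $k=|A|+K$. Let $H_k$ be the set of ground atoms of depth greater than $k$, and let $S=M(R^-\cup J\cup H_k)$.

Case 1. $A\notin S$. Let $N$ consist of the atoms outside $S$ that are built from symbols of $R$ and $A$. They have depth at most $k$, so $N$ is finite. An instance of $R^-$ with head in $N$ has a body atom outside $S$. That atom is in $N$, since $R^-$ has no local variables. So $N$ is unfounded for $R^-$ and hence for $R$, as required.

Case 2. $A\in S$. We show that failure is reported. Choose a test satisfied by $J$. Order $HB$ linearly so that atoms derived at earlier stages of the construction of $S$ precede those derived at later stages. Each $B\in S\setminus J$ with $|B|\le k$ is then the head of an instance of $R^-$ whose body atoms are in $S$ and precede $B$. Choose one such instance, and let $\nu(B)$ be its location. Label each node $v$ by the restrictions of $J$, $S$ and the order to $W_v$, and by
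\[
O_v=\{B\in S_v\setminus J_v:\ |B|>k,\mbox{ or $\nu(B)$ is $v$ or a descendant of $v$}\}.
\]

Conditions (C1) and (C2) hold at every node. For (C2), note that if $w$ is a child of $v$ and $B\in W_w\setminus W_v$, then by Lemma 5.2(2) all bags containing $B$ lie in the subtree of $w$.

Condition (C3) holds at every $v$ whose bag has only atoms of depth at most $k$. To see this, let $B\in O_v$. If $\nu(B)=v$, then $B$ is supported at $v$. Otherwise $\nu(B)$ is in the subtree of a child $w$. Then $B\notin Z$, and $B\in W_w$ by Lemma 5.2(2), so $B\in O_w$.

The atoms of $W_o$ have depth at most $3r$, so the labelling is correct at $o$. Let $t\ne o$ be a node with $|t|\le|A|+3r$. The bag of a descendant of $t$ at distance $i\le\kappa$ has only atoms of depth at most $|A|+(4+i)r\le k$. So the labelling is correct at $t$ and at all these descendants. By induction towards $t$, the label of $t$ is in $Q_\kappa$. This applies in particular to the attached children, whose depth is at most $3r$, and to the constants not occurring in $R$.

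If $\nu(A)=o$, then $A\in S_o\setminus J_o$. Otherwise $\nu(A)$ and its ancestors other than $o$ are terms occurring in $A$. These nodes and their children have depth at most $|A|+r$, so their labels are in $Q_\kappa$. The label of $\nu(A)$ has $S\not\subseteq J$. Passing from child to parent, we find that the labels of all these ancestors are in $Q^+$, including that of a child $t_0$ of $o$.

Finally, give all free children the label of $t_0$ if $t_0$ is defined and free, and otherwise the label of a constant not occurring in $R$. By Lemma 5.2(3) the labelling remains correct at $o$. Hence failure is reported, and Case 2 cannot occur. \eop

\stmt{Theorem 5.6.} (1) Continuity of one-variable programs is EXPTIME-complete.

(2) Let $R$ be a continuous one-variable program with $r$ occurrences of symbols, and let $K=(8^r\,r!+4)\,r$. If $F,F'\subseteq HB$ agree on the atoms of depth at most $h+K$, then $M(R\cup F)$ and $M(R\cup F')$ agree on the atoms of depth at most $h$.

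\pf By Lemmas 5.4 and 5.5 and Theorem 4.4, $R$ is continuous exactly when failure is not reported. So the problem is in EXPTIME.

For (2), let $|A|\le h$ and $A\notin M(R\cup F)$. Lemma 5.5, applied to $J=M(R\cup F)$, gives an unfounded set that contains $A$, misses $F$, and has only atoms of depth at most $h+K$. It also misses $F'$, so $A\notin M(R\cup F')$ by (2.1). The other direction is symmetric.

For hardness we use reachability in alternating pushdown systems, which is EXPTIME-hard [6]. In the formulation of [21, Section 3], one is given a ground atom $A$ and a finite program $P$ with unary predicates, function symbols of arity at most one, and at most one variable per clause. The question is whether $A\in M(P)$. Take a new predicate $p$. Form $R$ by adding to $P$ the clause $p(x)\leftarrow p(f(x))$, and the clause $q(x)\leftarrow A$ for $q=p$ and for each predicate $q$ of $P$.

If $A\in M(P)$, every model of $R$ contains all ground atoms with predicates of $R$. Any other atom forms an unfounded set by itself, so $R$ is continuous. If $A\notin M(P)$, then $M(R)=M(P)$ does not contain $p(a)$. As in Example 3.1 we have $p(a)\in M^*(R)$, so $R$ is not continuous. \eop

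The constant $K$ cannot be replaced by a polynomial in $r$.

\stmt{Example 5.7.} Let $\ell_1,\ldots,\ell_m$ be the first $m$ primes and $\ell$ their product. For $1\le i\le m$ and each residue $j$ modulo $\ell_i$, let $R$ contain
\[
c_{i,j+1}(f(x))\leftarrow c_{i,j}(x),\qquad p_{i-1}(x)\leftarrow p_i(x),c_{i,j}(x),
\]
and let it also contain
\[
p_m(x)\leftarrow p_0(f(x)),e(x),\qquad p_0(x)\leftarrow e(x),c_{1,0}(x),\ldots,c_{m,0}(x).
\]
The size of $R$ is polynomial in $m$.

We check the condition of Theorem 4.4 for a model $J$. Atoms with predicates other than the $p_i$ depend on finitely many atoms, so the condition holds for them. The remaining atoms form chains $p_0(t),\ldots,p_m(t),p_0(f(t)),\ldots$. Start at one outside $J$, and move along the chain as long as some clause for the next step has its $c$-atom or $e$-atom in $J$. All atoms visited are outside $J$.

Suppose that this never stops. Then for some $t$ we have $p_0(f^k(t))\notin J$ and $e(f^k(t))\in J$ for all $k$, and for each $i$ some $c_{i,j}(t)$ is in $J$. By the Chinese remainder theorem there is a $k$ with $c_{i,0}(f^k(t))\in J$ for all $i$. The last clause then gives a contradiction. So finitely many atoms are visited. Each of the finitely many instances with a visited head has a body atom that is visited, or is a $c$-atom or $e$-atom outside $J$. Adding finite unfounded sets that contain the latter atoms and miss $J$ gives the required set. Thus $R$ is continuous.

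Let $F=\{c_{i,1}(a):1\le i\le m\}\cup\{e(f^k(a)):k<\ell\}$. Then $p_0(a)\in M(R\cup F)$. If $e(f^{\ell-1}(a))$ is removed, the last clause never applies and $p_0(a)$ becomes false. So any valid constant is at least $\ell-1\ge2^m-1$.

\medskip
A second variable makes the problem undecidable. The proof uses the familiar device of a machine that is well behaved from every configuration. Compare Bezem [3], who computes all total recursive functions by strongly terminating programs.

\stmt{Theorem 5.8.} For finite programs $R$, both continuity and the condition $M(R)=M^*(R)$ are $\Pi^0_2$-complete. This remains true if every clause has at most two variables and at most one body atom.

\pf The condition $M(R)=M^*(R)$ says that the search in the proof of Theorem 4.7(1) halts for every $A$. Continuity says the same of the search in Theorem 4.7(2). So both are $\Pi^0_2$. We reduce to both the $\Pi^0_2$-complete problem of whether the Turing machine with index $e$ halts on every input [19].

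From $e$ construct a deterministic machine that never leaves its input cells and behaves as follows. Started in state $s$ at the left end, it sweeps to the right end, and stops unless the input has the form $f^kg^n$. It then simulates $k$ steps of machine $e$ on $n$, for which a larger tape alphabet gives enough room. If $e$ halts within these steps, our machine stops, and it does so in state {\it yes} exactly when the output is $1$. Otherwise it restores its input, returns to the left end and stops in state {\it more}. The states {\it yes} and {\it more} have no transitions and are entered only as described.

Regard tape symbols as unary function symbols and states as binary predicates. A configuration is an atom $q(u(a),v(a))$, where $u$ is the reversed word to the left of the head and $v$ is the rest of the tape. The constant $a$ marks both ends. Each transition becomes clauses with the old configuration as head and the new one as body. Right and left moves have the forms
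\[
q(x,b(y))\leftarrow q'(c(x),y),\qquad q(d(x),b(y))\leftarrow q'(x,d(c(y))),
\]
and transitions at the ends match $a$, as in $q(d(x),a)\leftarrow q'(x,d(a))$. Let $R_e$ consist of these clauses, the fact ${\it yes}(x,y)$, and the restart clause
\[
{\it more}(a,y)\leftarrow s(a,f(y)).
\]

Each ground atom is the head of at most one ground instance. So the atoms on which it depends form a single orbit. Steps other than restarts preserve size and introduce only symbols of $R_e$. Hence an orbit with infinitely many distinct atoms has infinitely many restarts. After the first it is at an atom $s(a,t)$. The sweep ends the orbit unless $t=f^k(g^n(a))$ for some $k$ and $n$. Each further restart increases $k$ by one and keeps $n$. So $e$ does not halt on $n$.

Thus if $e$ is total, $R_e$ is finitely recursive and has both properties. If $e$ does not halt on $n$, the orbit of $s(a,g^n(a))$ is infinite. That atom is then outside $M(R_e)$, and every unfounded set containing it includes the whole orbit. So $R_e$ has neither property. \eop

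It follows that every checkable sufficient condition loses some least models, and not only some ways of writing them.

\stmt{Corollary 5.9.} Let $R^{(0)},R^{(1)},\ldots$ be a recursive enumeration of finite continuous programs. Then there is a finite continuous program, with at most two variables per clause, whose least model differs from every $M(R^{(n)})$.

\pf The set $Y=\{n:s(a,g^n(a))\notin M(R^{(n)})\}$ is recursive by Theorem 4.7(1). Let machine $e$ compute its characteristic function. Then $R_e$ is continuous, and $s(a,g^n(a))\in M(R_e)$ if and only if $n\in Y$. \eop

\sect{6. The stability of least Herbrand models}

In this section $L$ is finite and still has infinitely many ground terms. Following [7, 17], for $I\ne J$ put $d(I,J)=2^{-n}$, where $n$ is the least depth of an atom on which $I$ and $J$ differ, and put $d(I,I)=0$. A fixed point $J$ of $f_\Pi$ is {\it Lyapunov stable} if for every $\epsilon>0$ there is a $\delta>0$ such that $d(I,J)<\delta$ implies $d(f^n_\Pi(I),J)<\epsilon$ for all $n$.

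This notion, used in [13], allows an error only at the start. An added fact acts at every step of the iteration. The matching notion from dynamical systems is total stability, or stability under persistent disturbances [10].

\stmt{Definition 6.1.} A fixed point $J$ of $f_\Pi$ is {\it totally stable} if for every $\epsilon>0$ there is a $\delta>0$ with the following property. Whenever $d(I_0,J)<\delta$ and $d(I_{n+1},f_\Pi(I_n))<\delta$ for all $n$, we have $d(I_n,J)<\epsilon$ for all $n$.

\stmt{Theorem 6.2.} For any program $\Pi$ over $L$, the fixed point $M(\Pi)$ is totally stable if and only if $M(\Pi)=M^*(\Pi)$, that is, if and only if $(*)$ holds for all tame sequences with limit $\Pi$.

\pf Let $M(\Pi)=M^*(\Pi)$, and fix $k$. Choose proofs of the finitely many atoms of $M(\Pi)$ of depth at most $k$, and let $S$ be the set of atoms in these proofs. Then $S$ is a finite subset of $M(\Pi)$ with $S\subseteq f_\Pi(S)$. Let $N$ be a finite unfounded set containing the other atoms of depth at most $k$. The property ``$S\subseteq I$ and $I\cap N=\emptyset$'' holds for $I=M(\Pi)$ and is preserved by $f_\Pi$. Choose $\delta$ so small that interpretations at distance less than $\delta$ agree on $S\cup N$. By induction every $I_n$ has the property, so $d(I_n,M(\Pi))<2^{-k}$.

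Conversely, let $A\in M^*(\Pi)\setminus M(\Pi)$. For any $k$, let $H_k$ be the cofinite set of atoms of depth greater than $k$. Put $I_0=M(\Pi)$ and $I_{n+1}=f_\Pi(I_n)\cup H_k$. The error at each step is less than $2^{-k}$. The union of the $I_n$ includes $M(\Pi\cup H_k)$, which contains $A$ by (2.1). So $d(I_n,M(\Pi))\ge2^{-|A|}$ for some $n$, however large $k$ is. \eop

Total stability implies Lyapunov stability. So Lyapunov stability of $M(\Pi)$ is necessary for $(*)$ to hold along all tame sequences with limit $\Pi$. It is not sufficient.

\stmt{Example 6.3.} Over the base with symbols $a$, $f$, $p$, let
\[
\Pi=\{p(x,y)\leftarrow p(x,f(y)),\ p(f(x),a)\}.
\]
Then $M(\Pi)=\emptyset$. If $p(t,u)\in f^n_\Pi(I)$ with $n\ge1$, then $p(t,f^{n-1}(u))\in f_\Pi(I)$, and hence $p(f(t),a)\in I$. The last atom has depth at most $|p(t,u)|+1$. Therefore $d(f^n_\Pi(I),\emptyset)\le2\,d(I,\emptyset)$ for all $n$, and $\emptyset$ is Lyapunov stable.

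Now order the atoms $p(f^i(a),f^j(a))$ lexicographically by $(i,j)$. In every ground instance both body atoms exceed the head. So no nonempty finite set is unfounded, and $M^*(\Pi)=HB$. By Theorem 4.2(2), some perturbation gives $\lim M(\Pi\cup F_n)=HB$.

\sect{7. Conclusion}

Over a countable base with an infinite Herbrand universe, the least models converge to $M(\Pi)$ along all tame sequences with limit $\Pi$ exactly when every false atom of $\Pi$ lies in a finite unfounded set. A uniform version of this condition characterizes robustness for arbitrary convergent sequences. The condition makes the least model of a finite program recursive, and over a finite base it coincides with total stability.

Over a base with infinitely many symbols of each kind, the number of variables settles whether continuity of finite programs can be checked. With one variable per atom the problem is EXPTIME-complete, and a continuous program looks only a constant depth beyond the query. With two variables per clause it is $\Pi^0_2$-complete, and no recursively enumerable class of finite continuous programs yields all their least models. We have not treated negation or disjunction, for which the corresponding questions remain to be studied.

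\bigskip
\noindent{\bf References:}

\begin{description}
\item[{[1]}] Asarin, E. and Bouajjani, A., Perturbed Turing Machines and Hybrid Systems, in: {\it Proc. of LICS 2001}, IEEE, 2001.
\item[{[2]}] Baselice, S., Bonatti, P. A. and Criscuolo, G., On Finitely Recursive Programs, {\it Theory and Practice of Logic Programming} 9(2009); arXiv:0901.2850.
\item[{[3]}] Bezem, M., Strong Termination of Logic Programs, {\it J. of Logic Programming} 15(1993), 79--97.
\item[{[4]}] Bonatti, P. A., Reasoning with Infinite Stable Models, {\it Artificial Intelligence} 156(2004), 75--111.
\item[{[5]}] Cenzer, D., Marek, V. W. and Remmel, J. B., Index Sets for Finite Normal Predicate Logic Programs, arXiv:1303.6555, 2013.
\item[{[6]}] Chandra, A. K., Kozen, D. C. and Stockmeyer, L. J., Alternation, {\it J. ACM} 28(1981), 114--133.
\item[{[7]}] Fitting, M., Metric Methods: Three Examples and a Theorem, {\it J. of Logic Programming} 21(1994), 113--127.
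\item[{[8]}] Fontaine, G. and Venema, Y., Some Model Theory for the Modal $\mu$-Calculus: Syntactic Characterisations of Semantic Properties, arXiv:1801.05994, 2018.
\item[{[9]}] Fr\"anzle, M., Analysis of Hybrid Systems: An Ounce of Realism Can Save an Infinity of States, in: {\it Proc. of CSL 1999}, Springer, 1999.
\item[{[10]}] Hahn, W., {\it Stability of Motion}, Springer, 1967.
\item[{[11]}] Li, W., An Open Logic System, {\it Science in China} (series A), 10(1992) (in Chinese), 1103--1113.
\item[{[12]}] Li, W., Ma, S., Sui, Y. and Xu, K., A Logical Framework for Convergent Infinite Computations, arXiv:cs/0105020, 2001.
\item[{[13]}] Ma, S., Sui, Y. and Xu, K., The Limits of Horn Logic Programs, arXiv:cs/0103008, 2001.
\item[{[14]}] Ma, S., Sui, Y. and Xu, K., Well Limit Behaviors of Term Rewriting Systems, {\it Frontiers of Computer Science in China} 1(2007).
\item[{[15]}] Marek, V. W. and Remmel, J. B., An Application of Proof-Theory in Answer Set Programming, arXiv:0905.0197, 2009.
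\item[{[16]}] McKinsey, J. C. C., The Decision Problem for Some Classes of Sentences without Quantifiers, {\it J. Symbolic Logic} 8(1943), 61--76.
\item[{[17]}] Nienhuys-Cheng, S. H., Distances and Limits on Herbrand Interpretations, in: {\it Proc. of ILP 1998}, LNAI 1446, Springer, 1998, 250--260.
\item[{[18]}] Otto, M., Eliminating Recursion in the $\mu$-Calculus, in: {\it Proc. of STACS 1999}, Springer, 1999.
\item[{[19]}] Rogers, H., {\it Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.
\item[{[20]}] Schulze Frielinghaus, S., Petter, M. and Seidl, H., Inter-procedural Two-Variable Herbrand Equalities, {\it Logical Methods in Computer Science} (2017); arXiv:1410.4416.
\item[{[21]}] Seidl, H. and Verma, K. N., Flat and One-Variable Clauses: Complexity of Verifying Cryptographic Protocols with Single Blind Copying, arXiv:cs/0511014, 2005.
\item[{[22]}] van Emden, M. H. and Kowalski, R. A., The Semantics of Predicate Logic as a Programming Language, {\it J. ACM} 23(1976), 733--742.
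\item[{[23]}] Van Gelder, A., Ross, K. A. and Schlipf, J. S., The Well-Founded Semantics for General Logic Programs, {\it J. ACM} 38(1991), 620--650.
\item[{[24]}] Vardi, M. Y., Reasoning about the Past with Two-Way Automata, in: {\it Proc. of ICALP 1998}, Springer, 1998.
\end{description}

\end{document}
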